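# Optimal Worst-Case Coreset Sizes for Laplace and Gaussian Kernel SVMs in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Baykal, Liebenwein and Schwarting constructed coresets for linear support vector machines and conjectured that their approach extends to nonlinear kernels. We determine how small such coresets can be for $n$ points in the unit ball of fixed dimension $d$, with regularization $\lambda\le1$ and relative error $\varepsilon\le1/2$. For the Laplace kernel of any bandwidth $\sigma\le1$, the optimal worst-case size is
$$\Theta_d\Big(\min\Big\{n,\ (\lambda\varepsilon)^{-\frac{2d}{d+1}}+\min\big\{(\lambda\varepsilon^2)^{-1},\ (\sigma\lambda\varepsilon^2)^{-\frac d{d+1}}\big\}\Big\}\Big).$$
The upper bound is an existence result, and independent importance sampling does not attain it in general. For the Gaussian kernel, $O_d(1/(\lambda\varepsilon^2))$ uniform samples suffice with constant probability at every bandwidth. For small bandwidths and large $n$, no weighted subset has a smaller worst-case order.

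## 1 Introduction

A coreset replaces a training set by a small weighted subset on which every candidate classifier has nearly the same objective value. Baykal, Liebenwein and Schwarting [1] studied coresets for linear support vector machines (SVMs), restricting the classifiers to norm at most $\log n$ and average hinge loss at least $1/\log n$. For fixed dimension, accuracy and confidence, their stated size is $O(\log^3n)$. They end by conjecturing an extension to nonlinear kernels. Dimension-free sampling bounds give such an extension, with $O(\lambda^{-2}\varepsilon^{-2})$ points for the unrestricted objective with regularization $\lambda$ [5]. At the common choice $\lambda=n^{-1/2}$, however, this bound gives no compression.

We prove matching lower and upper bounds for the Laplace and Gaussian kernels. The input dimension is fixed, the data lie in the unit ball, $\lambda,\sigma\le1$, $\varepsilon\le1/2$, and sizes are capped at $n$.

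* For the Laplace kernel, and all rougher Matérn kernels, we find the optimal size up to constants as a joint function of $\lambda$, $\varepsilon$ and the bandwidth $\sigma$. We also do so for the restricted queries of [1] (Theorem 14).
* For the Gaussian kernel, the optimal size at the worst bandwidth is $\Theta(1/(\lambda\varepsilon^2))$ (Corollary 10 and Theorem 16).
* For the queries of [1] and fixed $\varepsilon$, size $O(\log^3n)$ carries over to the Gaussian kernel. It is impossible for the Laplace kernel when $d\ge2$, since the worst bandwidth requires $\Theta((\log n)^{2+2d/(d+1)})$ points.

The main difficulty is that the hinge destroys smoothness. For $d\ge2$, the positive part of a function in the Laplace kernel's Hilbert space need not belong to that space. We show that positive parts can nevertheless be integrated, against any data distribution, at the optimal worst-case rate for the space itself (Corollary 12).

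## 2 Related Work

Tukan et al. [2] developed [1] into a construction with data-dependent size. Curtin et al. [3] showed that $\tilde O(d/(\lambda\varepsilon^2))$ uniform samples suffice for linear SVMs. Their $d$ is the feature dimension, which is infinite for our kernels. Alishahi and Phillips [4] gave the dimension-free bound $O(\lambda^{-3}\varepsilon^{-2})$. Alishahi, Munteanu, Omlor and Phillips [5] improved it to $O(\lambda^{-2}\varepsilon^{-2})$ and proved this optimal for sampling in unrestricted dimension. To our knowledge, it was the best bandwidth-independent worst-case bound for our kernels.

A second line of work uses discrepancy. Matoušek [6] approximated zonoids by reweighting small groups of points while preserving their moments. Li, Lin and Woodruff [7] applied this idea to additive approximation of linear SVMs, and Siegel [8] used multiscale partial colorings to remove logarithms for ReLU ridge functions. We borrow both ideas. These works treat finite-dimensional families, whereas our decision boundaries are level sets of arbitrary Sobolev functions. Discrepancy also gives coresets for kernel density estimates [9, 10], where the error is linear in the kernel.

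Three other ingredients are classical. Piecewise polynomial approximation of Sobolev functions follows Birman and Solomyak [11]. Our lower bounds adapt the bump-function method of Bakhvalov from numerical integration (see [12]). Our sampling proof uses chaining with brackets, in the style of Birgé and Massart [13].

## 3 Problem Definition

The input is a list $\mathcal P$ of $n$ labeled points $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, with repetitions allowed. Let $\mu$ be its empirical distribution, and write $\mu(h)=\int h\,d\mu$ and $t_+=\max\{t,0\}$.

### 3.1 Kernel Soft-margin SVM

Let $H$ be the reproducing kernel Hilbert space of $\kappa((x-x')/\sigma)$, where $\kappa(0)=1$. Thus $|f(x)|\le\|f\|$. For $f\in H$ define
$$\ell_f(x,y)=(1-yf(x))_+,\qquad L(f)=\mu(\ell_f),\qquad F(f)=L(f)+\lambda\|f\|^2 .$$
This is the kernel version of the objective in [1], divided by $Cn$, so that $\lambda=1/(Cn)$.

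The Gaussian kernel is $\kappa(x)=e^{-|x|^2}$. The Matérn kernel of smoothness $\nu>0$ has Fourier transform proportional to $(1+|\xi|^2)^{-s}$. Here and below,
$$s=\frac d2+\nu,\qquad \rho=\frac\nu d,\qquad \theta=\frac d{d+2\nu}=\frac1{1+2\rho}.$$
At unit bandwidth its space is the Sobolev space $H^s(\mathbb R^d)$. The Laplace kernel $e^{-|x|}$ is the case $\nu=1/2$.

### 3.2 Coresets

**Definition 1 (Query sets).** The *unrestricted* query set is $H$. The *restricted* query set is
$$H_{R,\alpha}=\{f\in H:\ \|f\|\le R,\ L(f)\ge\alpha\}.$$
The choice in [1] is $R=\log n$ and $\alpha=1/\log n$.

**Definition 2 ($\varepsilon$-coreset).** A set $S\subseteq[n]$ with weights $u_i\ge0$ is an $\varepsilon$-coreset if every query satisfies $|F_S(f)-F(f)|\le\varepsilon F(f)$, where
$$F_S(f)=\sum_{i\in S}u_i\big(\ell_f(x_i,y_i)+\lambda\|f\|^2\big).$$
The *optimal size* is the least $m$ such that every admissible $n$-point input has an $\varepsilon$-coreset with at most $m$ points.

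As in [1], the regularizer is shared among the points. Our coresets have total weight one, and our lower bounds compare queries of equal norm. The results therefore also hold if the regularizer is kept exact.

## 4 Analysis

We first prove lower bounds using grids. We then prove a discrepancy bound on a cube whose side equals the bandwidth, and combine the cubes to obtain Theorem 14. Finally, we determine what independent sampling achieves.

### 4.1 Preliminaries

**Assumption 3 (Admissible inputs).** As in [1], the points lie in the unit ball and have mean zero. Also $0<\sigma,\lambda,\alpha\le1$ and $0<\varepsilon\le1/2$.

Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$ and $\nu$. In all proofs we rescale space by $1/\sigma$. The bandwidth is then one, and the data meet $O(V)$ unit cubes, where $V=\sigma^{-d}$. Define
$$\Psi(t)=\min\{t,\ V^{1-\theta}t^\theta\}.$$

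Unless stated otherwise, the kernel is Matérn. Let $\mathcal D_j$ be the half-open dyadic cubes of side $2^{-j}$. For $Q\in\mathcal D_0$, let $\|f\|_Q$ be the least norm of a function in $H$ that agrees with $f$ on $Q$. We use the standard localization inequality
$$\sum_{Q\in\mathcal D_0}\sup_Q|f|^2\le\sum_{Q\in\mathcal D_0}\|f\|_Q^2\lesssim\|f\|^2.\tag{1}$$
To see it, multiply $f$ by the translates of a smooth cutoff. The Leibniz rule gives (1) for integer $s$, and interpolation gives the general case.

Call $Q\in\mathcal D_0$ *active* for $f$ if $\sup_Q|f|>1/2$. By (1), at most $c_1\|f\|^2$ cubes are active. On an inactive cube, $\ell_f=1-yf\ge1/2$. On every set $Q\times\{y\}$ we can write
$$\ell_f-1=g_+-g'_+\qquad\text{with }\ \|g\|,\|g'\|\lesssim\|f\|_Q.\tag{2}$$
If $Q$ is inactive, take extensions of $-yf$ and $yf$. If it is active, take extensions of $1-yf$ and $1$, and use $\|f\|_Q>1/2$.

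We rely on three published results. Let $k=\lceil s\rceil$, and let $\Pi$ be the space of polynomials of degree at most $k$.

**Theorem 4 (Birman and Solomyak [11]).** For $j\ge0$, the unit ball of $H$, restricted to a unit cube, has a $2^{-j}$-net in the supremum norm of cardinality $\exp(O(2^{2\theta j}))$.

**Theorem 5 (Polynomial partitioning).** Let $D\ge1$.

(a) [14] For any $N$ points in $\mathbb R^d$, there is a nonzero polynomial $G$ of degree $O(D)$ such that each connected component of $\{G\ne0\}$ contains at most $N/D^d$ of the points.

(b) [15, 16] If $G\neq0$ has degree $O(D)$, then $\{G\ne0\}$ has $O(D^d)$ components. The zero set of a nonzero polynomial of degree at most $2k$ meets $O(D^{d-1})$ of them.

In particular, such a zero set meets $O(D^{d-1})$ closed cubes of a $D\times\dots\times D$ grid. Indeed, each closed cube lies in an open cube of one of $3^d$ grids with triple spacing, and (b) applies to each of those grids.

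**Theorem 6 (Lovett and Meka [17]).** Let $z_l\in\mathbb R^N$ and $c_l\ge0$ be finitely many vectors and thresholds with $\sum_le^{-c_l^2/16}\le N/16$. There is $\chi\in[-1,1]^N$ with at least $N/2$ coordinates in $\{\pm1\}$ and with $|\langle\chi,z_l\rangle|\le c_l|z_l|$ for all $l$.

This form follows from theirs by letting the rounding tolerance tend to zero.

For $g\in H$ and a cube $Q$, let $p_Q\in\Pi$ be a best uniform approximation to $g$ on $Q$, and let $e_Q$ be its error.

**Lemma 7 (Local approximation).** For $j\ge0$, we have $\sum_{Q\in\mathcal D_j}e_Q^2\lesssim2^{-2j\nu}\|g\|^2$.

*Proof.* Put $h(x)=g(2^{-j}x)$. Then $I:=\int|\xi|^{2s}|\hat h|^2\lesssim2^{-2j\nu}\|g\|^2$. Split $h=h_0+h_1$, where $\hat h_0$ is the restriction of $\hat h$ to $|\xi|\le1$. We have $\|h_1\|^2\lesssim I$, and $\|\partial^\beta h_0\|^2\lesssim I$ for $|\beta|=k+1$. On a unit cube, a Taylor polynomial of $h_0$ approximates $h$ with error
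$$\lesssim\sup|h_1|+\sum_{|\beta|=k+1}\sup|\partial^\beta h_0|.$$
Square, sum over the unit cubes, and apply (1). ∎

**Lemma 8 (Cells).** Consider $N$ points with algebraically independent coordinates in a cube of side $b$, and an integer $D\ge1$. The points can be partitioned into $O(D^d)$ cells, each with at most $\max\{1,N/D^d\}$ points and diameter $O(b/D)$, with the following property. For every $P\in\Pi$, the indicator $1_{\{P>0\}}$ is nonconstant on only $O(D^{d-1})$ cells.

*Proof.* Multiply the polynomial from Theorem 5(a) by the equations of the hyperplanes that cut the cube into $D^d$ equal subcubes. The product $G$ has degree $D'=O(D)$. Group the points by component of $\{G\neq0\}$, and make each point of $\{G=0\}$ a singleton.

There are fewer than $\binom{D'+d}d$ such singletons, because the monomial evaluation matrix at any $\binom{D'+d}d$ of the points is nonsingular. A component on which $1_{\{P>0\}}$ is nonconstant contains a zero of the nonzero polynomial $P$. Theorem 5(b) finishes the proof. ∎

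### 4.2 Lower Bounds

Consider the $N=q^d$ centers, called *sites*, of the subdivision of $[0,b]^d$ into cubes of side $h=b/q$. Any values in $[-a,a]$ at the sites are attained by some $g\in H$ with
$$\|g\|^2\lesssim a^2N\max\{1,h^{-2\nu}\}.\tag{3}$$
To see this, use disjoint smooth bumps of width $h'=\min\{h,1\}$. Then $\|g\|_{L^2}^2\lesssim a^2Nh'^d$ and $\|g\|_{H^k}^2\lesssim a^2Nh'^{d-2k}$. Now apply $\|g\|\lesssim\|g\|_{L^2}^{1-s/k}\|g\|_{H^k}^{s/k}$.

We will also use a smooth *plateau*, equal to one on $[0,b]^d$, with squared norm $O((1+b)^d)$.

**Lemma 9 (Hard grids).** Let $0<b\le1/(\sigma\sqrt d)$, $\tau\in[0,1]$ and $R>0$. Suppose some $f_0$ with $\|f_0\|\le R/2$ equals $1-\tau$ on $[0,b]^d$. Put
$$t=\frac{R^2}{\varepsilon^2(\tau+\lambda R^2)^2}.$$
There is an admissible input on which every $\varepsilon$-coreset for the queries with $\|f\|\le R$ and $L(f)\ge\tau$ has size $\gtrsim\min\{n,\ t,\ b^{d(1-\theta)}t^\theta\}$.

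*Proof.* The query $f=0$ shows that a coreset is nonempty, so assume that the minimum is large. Let $N$ be the largest $d$-th power below a sufficiently small constant times this minimum. Put $a=17\varepsilon(\tau+\lambda R^2)$. By (3), any values in $[-a,a]$ at the sites can be interpolated with norm at most $R/2$.

Distribute $n$ positively labeled points over the sites as evenly as possible. In the original scale their diameter is at most one, so centering them gives an admissible input.

Suppose $|S|\le N/2$. The sites missed by $S$ have total mass $\beta\ge1/4$. Let $f_1=f_0-g$, where $g$ equals $a$ at the missed sites and zero at the others. Both $f_0$ and $f_1$ have norm at most $R$. Adding functions that vanish at all sites, we make both norms exactly $R$. Then $F_S(f_0)=F_S(f_1)$, whereas
$$F(f_0)=\tau+\lambda R^2,\qquad F(f_1)=F(f_0)+a\beta.$$
The coreset property would give $(1-\varepsilon)a\beta\le2\varepsilon(\tau+\lambda R^2)$, contradicting the choice of $a$. ∎

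**Corollary 10.** Under Assumption 3, the optimal size is $\gtrsim\min\{n,M\}$ in each of the following cases.

(a) The kernel is Matérn, the queries are unrestricted, and
$$M=(\lambda\varepsilon)^{-2\theta}+\Psi\big(1/(\lambda\varepsilon^2)\big).$$

(b) The kernel is Matérn, the query set is $H_{R,\alpha}$ with $\lambda R^2\le\alpha$ and $R$ at least a sufficiently large constant, and
$$M=\Psi(R^2)(\alpha\varepsilon)^{-2\theta}+\Psi(R^2/\varepsilon^2).$$

(c) The kernel is Gaussian, the queries are unrestricted, and $M=\min\{V,1/(\lambda\varepsilon^2)\}$.

*Proof.* It suffices to obtain each summand separately from Lemma 9.

For the first summand in (a), take $\tau=0$, $b=1/\sqrt d$, the plateau as $f_0$, and constant $R$. For the second, take $\tau=1$, $f_0=0$, $b=1/(\sigma\sqrt d)$ and $R=\lambda^{-1/2}$.

For the first summand in (b), take $\tau=\alpha$ and $b=\min\{1/(\sigma\sqrt d),cR^{2/d}\}$. For small $c$, the plateau multiplied by $1-\alpha$ has norm at most $R/2$. Here $t\asymp R^2/(\alpha\varepsilon)^2$ and $b^d\asymp\min\{V,R^2\}\lesssim t$. For the second summand, take $\tau=1$, $f_0=0$ and $b=1/(\sigma\sqrt d)$.

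For (c), repeat the second construction of (a) with $N$ a small constant times $\min\{n,M\}$. The spacing is then at least a large constant, so the off-diagonal row sums of the Gaussian Gram matrix are at most $1/2$. Interpolation therefore costs squared norm at most $2a^2N$, which replaces (3). ∎

### 4.3 Discrepancy Upper Bound

We will telescope $g_+$ through its piecewise polynomial approximations. For the Laplace kernel, the direct estimate makes all coarse scales contribute equally and loses a logarithm. To avoid this, we show that on most cubes the approximations either have no zero or are small throughout.

**Lemma 11 (Partial coloring).** Let $\nu\le1/2$, and let $N$ be at least a sufficiently large constant. For any $x_1,\dots,x_N\in[0,1)^d$ and $v_1,\dots,v_N\in[0,1]$, there is $\chi\in[-1,1]^N$ with at least $N/2$ coordinates in $\{\pm1\}$ such that the functional $X(h)=\sum_i\chi_iv_ih(x_i)$ satisfies
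$$X(1)=0,\qquad |X(g_+)|\lesssim N^{1/2-\rho}\|g\|\quad\text{for all }g\in H.$$

*Proof.* We may assume that the coordinates are algebraically independent. The general case follows by perturbing the points and taking a convergent subsequence of colorings, since each $g$ is continuous. All cubes below lie in $[0,1)^d$.

**Step 1: partitions.** Let $T\geq1$ be a large constant, and let $J\ge0$ be maximal with $T2^{Jd}\le N$. Put $t_j=T(1+|J-j|)^2$. For $Q\in\mathcal D_j$ containing $n_Q$ points, define
$$\bar n_Q=\begin{cases}\max\{n_Q,N2^{-jd}\},&j\le J,\\ n_Q,&j>J,\end{cases}\qquad D_Q=\big\lceil(\bar n_Q/t_j)^{1/d}\big\rceil .$$
Call $Q$ *treated* if $j\le J$ or $n_Q\ge t_j$. A treated cube has $\bar n_Q/t_j\ge4/9$, so $D_Q^d\asymp\bar n_Q/t_j$. The numbers $\bar n_Q$ sum to at most $2N$ on each level. Hence
$$\sum_{Q\text{ treated}}D_Q^d\lesssim N\sum_j\frac1{t_j}\lesssim\frac NT,\tag{4}$$
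with constants independent of $T$. Partition the points of each treated cube by Lemma 8 with parameter $D_Q$. Every cell has at most $t_j$ points.

**Step 2: the coloring.** For each treated cube we impose two kinds of constraints.

1. For every cell, the sum of $\chi_iv_iq(x_i)$ over that cell is zero for every monomial $q\in\Pi$.
2. For every set $A=\{i:x_i\in Q,\ P(x_i)>0\}$ with $P\in\Pi$, let $U_A$ be the union of the cells split by $A$. Choose an orthonormal basis of the space
$$\big\{\big(v_iq(x_i)1_{\{i\in A\cap U_A\}}\big)_i:\ q\in\Pi\big\}.$$
Require $|\langle\chi,z\rangle|\le c_2\sqrt{\log(2+n_Q)}$ for each basis vector $z$.

By Sauer's lemma, each cube has at most $(1+n_Q)^{\dim\Pi}$ sets $A$. For a large constant $c_2$, its constraints of the second kind therefore contribute at most one to the sum in Theorem 6. Those of the first kind contribute $O(D_Q^d)$. By (4), Theorem 6 applies once $T$ is large. Fix $T$ and the resulting $\chi$. The constraints on level zero give $X(1)=0$.

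For treated $Q\in\mathcal D_j$, put
$$B_Q^2=t_jD_Q^{d-1}\log(2+n_Q).$$
Unsplit cells contribute nothing to $X(1_Q\,q\,1_{\{P>0\}})$, and $|U_A|\lesssim t_jD_Q^{d-1}$. Thus, for all $P,q\in\Pi$,
$$|X(1_Q\,q\,1_{\{P>0\}})|\lesssim B_Q\max_{i\in U_A}|q(x_i)|,\tag{5}$$
where an empty maximum is zero. Since $P_+-P'_+=(P-P')\int_0^11_{\{P'+t(P-P')>0\}}\,dt$, it follows that
$$|X(1_Q(P_+-P'_+))|\lesssim B_Q\sup_Q|P-P'|.\tag{6}$$
On a split cell, $|P|$ is at most the oscillation of $P$ on that cell. By equivalence of norms on $\Pi$, this oscillation is $O(\sup_Q|P|/D_Q)$. Taking $q=P$ in (5) gives
$$|X(1_QP_+)|\lesssim\frac{B_Q}{D_Q}\sup_Q|P|,\qquad X(1_QP_+)=0\ \text{ if $P$ has no zero in $Q$}.\tag{7}$$
For untreated cubes, (6) holds trivially with $B_Q^2=t_jn_Q$.

**Step 3: telescoping.** Let $\|g\|=1$, and write $\hat Q$ for the parent of $Q$. Give the unit cube a formal parent on level $-1$, which is the same set with polynomial $p=0$ and error $e=\sup|g|\le1$. Errors do not decrease on passing to a parent. Lemma 7 gives $e_Q\to0$ as the level grows, so
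$$X(g_+)=\sum_{j\ge0}X_j,\qquad X_j=\sum_{Q\in\mathcal D_j}X\Big(1_Q\big[(p_Q)_+-(p_{\hat Q})_+\big]\Big).$$
By (6), the term for $Q$ is $O(B_Qe_{\hat Q})$.

For $j>J$, every cube has $B_Q^2\lesssim t_jn_Q$. For treated cubes, this follows from $\log(2+n_Q)\lesssim t_jD_Q$. Cauchy–Schwarz and Lemma 7 now give
$$\sum_{j>J}|X_j|\lesssim\sum_{j>J}\sqrt{t_jN}\,2^{-j\nu}\lesssim\sqrt N\,2^{-J\nu}.\tag{8}$$

**Step 4: coarse levels.** Fix $j\le J$ and put $r=J-j$. The numbers $w_Q=\bar n_Q2^{jd}/N$ are at least one and have average at most two. The definitions give
$$D_Q\ge2^r(1+r)^{-2},\qquad B_Q^2\lesssim(1+r)^32^{r(d-1)}w_Q^{1-1/(2d)},$$
where we used $\log(2+n_Q)\lesssim(1+r)w_Q^{1/(2d)}$. By Hölder's inequality, a family containing a fraction $\gamma$ of the level-$j$ cubes satisfies
$$\sum B_Q^2\lesssim(1+r)^3\gamma^{1/(2d)}N2^{-r}.\tag{9}$$

Put $l=1+\lfloor r/(2s)\rfloor$, and let $Q^*$ be the ancestor of $Q$ on level $\max\{j-l,-1\}$. On $Q$, both $p_Q$ and $p_{\hat Q}$ are within $2e_{Q^*}$ of $p_{Q^*}$. There are three cases.

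* If $|p_{Q^*}|>2e_{Q^*}$ throughout $Q$, neither polynomial vanishes there. The term for $Q$ is zero by (7).
* If $|p_{Q^*}|\le2e_{Q^*}$ throughout $Q$, both polynomials are bounded by $4e_{Q^*}$. The term is $O(B_Qe_{Q^*}/D_Q)$ by (7).
* Otherwise call $Q$ *mixed*. It meets the zero set of the nonzero polynomial $p_{Q^*}^2-4e_{Q^*}^2$.

If $Q^*$ is the formal root, no cube is mixed. Otherwise only $O(2^{l(d-1)})$ of its $2^{ld}$ level-$j$ subcubes are mixed. In either case, the mixed cubes form a fraction $O(2^{-l})$ of the level.

Lemma 7 gives
$$\sum_{Q\in\mathcal D_j}e_{\hat Q}^2\lesssim2^{-2j\nu},\qquad\sum_{Q\in\mathcal D_j}e_{Q^*}^2\lesssim2^{ld}2^{-2(j-l)\nu}\lesssim2^r2^{-2j\nu}.$$
Combining these estimates with (9) and Cauchy–Schwarz,
$$\begin{aligned}|X_j|&\lesssim\sum_{Q\text{ mixed}}B_Qe_{\hat Q}+\sum_Q\frac{B_Qe_{Q^*}}{D_Q}\\&\lesssim\sqrt N\,2^{-j\nu-r/2}(1+r)^{7/2}\big(2^{-l/(4d)}+2^{-r/2}\big).\end{aligned}$$
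Since $\nu\le1/2$, we have $2^{-j\nu-r/2}\le2^{-J\nu}$. The remaining factor is summable over $r\ge0$. Together with (8), this gives $|X(g_+)|\lesssim\sqrt N2^{-J\nu}\asymp N^{1/2-\rho}$. ∎

**Corollary 12 (Integrating positive parts).** Let $\nu\le1/2$ and $m\ge1$. For every finitely supported probability measure $\pi$ on a unit cube, there is a probability measure $u$ on $O(m)$ of its atoms such that
$$|u(g_+)-\pi(g_+)|\lesssim m^{-1/2-\rho}\|g\|\qquad\text{for all }g\in H.$$

*Proof.* Suppose the current measure has $N$ atoms. At least $N/2$ of them have mass $u_i\le2/N$. Apply Lemma 11 to these atoms with $v_i=Nu_i/2$. After possibly negating $\chi$, at least $N/8$ coordinates equal $-1$.

Replace $u_i$ by $u_i(1+\chi_i)$. This preserves nonnegativity and total mass, removes at least $N/8$ atoms, and introduces error $O(N^{-1/2-\rho}\|g\|)$. Repeat until $O(m)$ atoms remain. The errors are bounded by a geometric series. ∎

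### 4.4 Optimal Sizes

**Lemma 13 (Combining cubes).** Let $\nu\le1/2$, and let $m\ge1$ be an integer. Let $\mu$ be a finitely supported distribution of labeled points that meets at most $V_0$ unit cubes, and put $W=\min\{V_0,m\}$. There is a probability measure $u$ on $O(m)$ of its atoms such that, for all $f\in H$,
$$|u(\ell_f)-L(f)|\lesssim\frac{\|f\|}{\sqrt m}\left[\sqrt{L(f)}\Big(\frac Wm\Big)^\rho+\Big(\frac{A(f)}m\Big)^\rho\right].\tag{10}$$
Here $A(f)$ is the number of occupied cubes that are active for $f$.

*Proof.* Write $\mu_Q$ for the mass of $Q$. Call an occupied cube *heavy* if $V_0\le m$ or $\mu_Q\ge1/m$, and *light* otherwise. At most $W$ cubes are heavy.

In each heavy cube, apply Corollary 12 separately to the conditional distribution of each label, with parameter $m_Q=\lceil m\mu_Q+m/W\rceil$. These parameters sum to at most $3m$. By (2), the error on $Q$ is $O(\mu_Qm_Q^{-1/2-\rho}\|f\|_Q)$. Inactive cubes have total mass at most $2L(f)$, and $2\rho\le1$. Therefore, summing over heavy cubes,
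$$\sum_{\text{inactive}}\mu_Q^2m_Q^{-1-2\rho}\le\frac{2L(f)}m\Big(\frac Wm\Big)^{2\rho},$$
$$\sum_{\text{active}}\mu_Q^2m_Q^{-1-2\rho}\le m^{-1-2\rho}\sum_{\text{active}}\mu_Q^{1-2\rho}\le\frac1m\Big(\frac{A(f)}m\Big)^{2\rho}.$$
Cauchy–Schwarz and (1) bound the error on the heavy cubes by the right side of (10).

Light cubes occur only when $W=m$. Let their total mass be $\beta$. List their atoms cube by cube, and cut the list into $m$ consecutive pieces of mass $\beta/m$, splitting atoms if necessary. Independently draw one atom from each piece, proportionally to mass, and give it weight $\beta/m$.

This preserves total mass, and each light cube receives weight $u_Q\le\mu_Q+2/m$. The error in the $H$-valued integral of $y\kappa(\cdot-x)$ has expected squared norm at most $\beta/m$. Fix an outcome satisfying that bound.

Now use $\ell_f=1-yf+(yf-1)_+$, and put $a=\min\{1,A(f)/m\}$. Since $\beta\le2L(f)+a$, the linear term contributes error at most $\|f\|\sqrt{(2L(f)+a)/m}$. The last term vanishes on inactive cubes and contributes at most
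$$\sum_{Q\text{ light, active}}(\mu_Q+u_Q)\|f\|_Q\lesssim\|f\|\sqrt{a/m}.$$
Here we used that each $\mu_Q+u_Q$ is at most $4/m$, and that these numbers sum to at most $4a$. Finally, $\sqrt a\le(A(f)/m)^\rho$. ∎

**Theorem 14 (Optimal coreset size).** Fix $d\ge1$ and a Matérn kernel with $0<\nu\le1/2$. Under Assumption 3, the optimal size for unrestricted queries is
$$\Theta\Big(\min\Big\{n,\ (\lambda\varepsilon)^{-2\theta}+\Psi\big(1/(\lambda\varepsilon^2)\big)\Big\}\Big).$$
If $R$ is at least a sufficiently large constant and $\lambda R^2\le\alpha$, the optimal size for $H_{R,\alpha}$ is
$$\Theta\Big(\min\Big\{n,\ \Psi(R^2)(\alpha\varepsilon)^{-2\theta}+\Psi(R^2/\varepsilon^2)\Big\}\Big).$$

*Proof.* Corollary 10 gives the lower bounds, and the whole input is a coreset of size $n$. For the remaining upper bounds, take $m$ to be a large constant times the displayed sum. We use the implication
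$$m\ge\Psi(t)\quad\Longrightarrow\quad m^{-1/2}\big(\min\{V,m\}/m\big)^\rho\le t^{-1/2}.\tag{11}$$
Below, $c$ denotes a constant that can be made arbitrarily small by this choice of $m$.

*Unrestricted queries.* Apply Lemma 13 with $V_0=O(V)$. By (11), the first term of (10) is at most $c\varepsilon\sqrt{\lambda\|f\|^2L(f)}\le c\varepsilon F(f)$. Since $A(f)$ is an integer and $\rho\le1/2$, we have $A(f)^\rho\le A(f)^{1/2}\lesssim\|f\|$. The second term is therefore $O(\|f\|^2m^{-1/(2\theta)})$, which is at most $c\varepsilon\lambda\|f\|^2$.

*Restricted queries.* Let the *head* consist of the $\lceil c_1R^2\rceil$ occupied cubes of largest mass, or all occupied cubes if there are fewer. Let the *tail* be the rest, with mass $\beta$. Every query leaves mass at least $\beta$ in inactive cubes, so $\beta\le2L(f)$. Apply Lemma 13 to the two conditional distributions, and combine the results with their original masses.

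The choice of $m$ gives
$$\eta:=Rm^{-1/2}\big(\min\{V,R^2\}/m\big)^\rho\le c\varepsilon\alpha.$$
The head meets $O(\min\{V,R^2\})$ cubes, so its error is $O(\eta(\sqrt{L(f)}+1))$. By (10) and (11), the error on the tail is $O(c\varepsilon\sqrt{\beta L(f)}+\beta\eta)$. Both are $O(c\varepsilon L(f))$, because $L(f)\ge\alpha$ and $\beta\le2L(f)$. ∎

### 4.5 Independent Sampling

We now allow every $\nu>0$. Define
$$\Lambda=\begin{cases}\lambda^{-1},&\nu>d/2,\\ \lambda^{-1}\log^2(e/\lambda),&\nu=d/2,\\ \lambda^{-2\theta},&\nu<d/2.\end{cases}$$
Let $\hat\mu$ be the empirical distribution of $m$ independent draws from $\mu$, and put $\Delta=\hat\mu-\mu$. A *block* is a set $B=Q\times\{y\}$ with $Q\in\mathcal D_0$, and we write $\|f\|_B=\|f\|_Q$. Define the nonnegative variables
$$Z_B=\sup_{\|g\|\le1}|\Delta(1_Bg_+)|,\qquad Y_B=\sup_{\|g\|\le1}\big(|\Delta(1_Bg_+)|-\varepsilon\mu(1_Bg_+)\big).$$

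**Lemma 15 (One block).** We have $\mathbb EZ_B^2\lesssim\mu(B)/m$. If $m\ge\Lambda/\varepsilon^2$, then also $\mathbb EY_B^2\lesssim\lambda^2\varepsilon^2$.

*Proof.* Symmetrization and contraction [18, Theorem 4.12] give, for independent random signs $\zeta_i$,
$$\mathbb EZ_B^2\lesssim m^{-2}\,\mathbb E\Big\|\sum_{i=1}^m\zeta_i1_B(x_i,y_i)\kappa(\cdot-x_i)\Big\|^2=\frac{\mu(B)}m,$$
where the sum runs over the sample.

For $\|g\|\le1$, let $g_j$ be its approximation in the $2^{-j}$-net of Theorem 4. Put
$$\phi_j=1_B(g_j-2^{1-j})_+,\qquad\phi_{-1}=0,\qquad h_j=\phi_j-\phi_{j-1}.$$
Then $1_Bg_+=\sum_{j\ge0}h_j$ and $|h_j|\le9\cdot2^{-j}$. Moreover, $h_j$ vanishes unless $g>2^{-j}$, so $\mu(h_j^2)\lesssim2^{-j}\mu(1_Bg_+)$.

There are $\exp(O(2^{2\theta j}))$ possibilities for $h_j$. Bernstein's inequality and a union bound give random variables $\xi_j\ge0$, not depending on $g$, with $\mathbb E\xi_j^2\lesssim2^{4\theta j}$ and
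$$|\Delta h_j|\lesssim\sqrt{\mu(1_Bg_+)2^{-j}\xi_j/m}+2^{-j}\xi_j/m.$$
Put $J=\lceil\log_2(1/\lambda)\rceil$ and $\Xi=\sum_{j\le J}\sqrt{2^{-j}\xi_j/m}$. Summing over $j\le J$ and using the arithmetic–geometric mean inequality,
$$Y_B\lesssim\Xi^2/\varepsilon+\sum_{j>J}\max_{h_j}|\Delta h_j|.$$
By Minkowski's inequality,
$$\|\Xi^2\|_{L^2}\lesssim\frac1m\Big(\sum_{j\le J}2^{j(\theta-1/2)}\Big)^2\lesssim\frac{\lambda\Lambda}m\le\lambda\varepsilon^2.$$
By Hoeffding's inequality, the remaining sum has $L^2$ norm
$$\lesssim m^{-1/2}\sum_{j>J}2^{j(\theta-1)}\lesssim\lambda^{1-\theta}/\sqrt m\le\lambda\varepsilon,$$
since $\Lambda\ge\lambda^{-2\theta}$. ∎

**Theorem 16 (Uniform sampling).** Fix $d$ and a Matérn kernel, and let Assumption 3 hold. There is a constant $K$ such that
$$m\ge K\varepsilon^{-2}\big(\Lambda+\lambda^{-1}\log(1/\delta)\big)$$
uniform draws, each of weight $1/m$, form an $\varepsilon$-coreset for $H$ with probability at least $1-\delta$. The same holds for the Gaussian kernel with $\Lambda=1/\lambda$.

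*Proof.* Put $F_0=\sum_B\min\{\mu(B),\lambda\}\ge\lambda$. Each block either contributes at least $\mu(B)/2$ to $L(f)$ or has $\|f\|_B>1/2$. By (1), $F(f)\gtrsim F_0$ for every $f$.

Call $B$ *large* if $\mu(B)>\lambda$, and let $E$ be the union of the other blocks. There are at most $F_0/\lambda$ large blocks, and $\mu(E)\le F_0$. By homogeneity, the error on a large block is at most $\varepsilon\mu(1_B\ell_f)+O((1+\|f\|_B)Y_B)$. On the other blocks, (2) gives $|\Delta(1_B(\ell_f-1))|\lesssim\|f\|_BZ_B$. Cauchy–Schwarz now yields
$$|\Delta\ell_f|\lesssim\varepsilon L(f)+|\Delta(E)|+\sqrt{\frac{F(f)}\lambda}\Big(\sum_{B\text{ large}}Y_B^2+\sum_{B\subseteq E}Z_B^2\Big)^{1/2}.$$
For $m\ge\Lambda/\varepsilon^2$, Lemma 15 bounds the expectation of the sum in parentheses by $O(\varepsilon^2\lambda F_0)$. Also $\mathbb E|\Delta(E)|\le\sqrt{F_0/m}\le\varepsilon F_0$. Hence $Z:=\sup_f|\Delta\ell_f|/F(f)$ has expectation $O(\varepsilon)$.

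The functions $\ell_f/F(f)$ lie in $[0,6/\lambda]$, as one sees by separating the cases $\|f\|\le1/2$ and $\|f\|>1/2$. Their means are at most one, so their variances are at most $6/\lambda$. Talagrand's inequality, in Bousquet's form [19, Theorem 12.5], gives
$$Z\lesssim\mathbb EZ+\sqrt{\frac{\log(1/\delta)}{\lambda m}}+\frac{\log(1/\delta)}{\lambda m}$$
with probability at least $1-\delta$. Rescaling $\varepsilon$ by a constant proves the Matérn case.

Comparing Fourier transforms shows that the Matérn norm with $\nu=d$ is at most a constant times the Gaussian norm. This proves the Gaussian case. ∎

The next theorem shows that, for rough kernels, no choice of sampling probabilities improves on uniform sampling in the worst case.

**Theorem 17 (Limits of importance sampling).** Fix $d$ and a Matérn kernel, let Assumption 3 hold, and let $\varepsilon$ be at most a sufficiently small constant. There are arbitrarily large inputs with the following property. Draw $m$ indices independently with any probabilities $p_i>0$, giving each draw of $i$ weight $1/(nmp_i)$. If
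$$\mathbb E\sup_{f\in H}\frac{|F_S(f)-F(f)|}{F(f)}\le\varepsilon,$$
then $m\gtrsim\lambda^{-2\theta}\varepsilon^{-2}$.

*Proof.* Take a grid with $b=1/\sqrt d$ and $N\asymp\lambda^{-2\theta}$ sites, where $N\ge4$. Put equally many positively labeled points at each site. By (3) and the plateau, every vector of losses in $\{0,\lambda\}^N$ is realized by a query of one common norm $R=O(1)$.

Let $u_z$ be the sampled weight at site $z$. Compare the query with loss $\lambda$ exactly where $u_z>1/N$ to the query with loss $\lambda$ at the remaining sites. Their signed errors differ by $\lambda\sum_z|u_z-1/N|$, and both objectives are $O(\lambda)$. The maximum relative error is thus $\gtrsim\sum_z|u_z-1/N|$.

At least half of the sites have total sampling probability $p_z\le2/N$. For such a site, let $K_z$ be its binomial number of draws, with variance $v\in[mp_z/2,mp_z]$. Its fourth central moment is at most $v+3v^2$, so Hölder's inequality gives $\mathbb E|K_z-mp_z|\ge v/\sqrt{1+3v}$. Since $\mathbb E[u_z\mid K_z]=K_z/(Nmp_z)$, Jensen's inequality yields
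$$\mathbb E|u_z-1/N|\ge\frac1{2N\sqrt{1+6m/N}}.$$
Summing gives $\varepsilon\gtrsim(1+6m/N)^{-1/2}$, and hence $m\gtrsim N/\varepsilon^2$. ∎

## 5 Method

**Algorithm 1: Coreset for a Matérn kernel with $\nu\le1/2$**

*Input:* labeled data, a bandwidth $\sigma$ and a size parameter $m$.

*Output:* $O(m)$ weighted input points satisfying (10).

1. Divide space into cubes of side $\sigma$, and classify the occupied cubes as in Lemma 13.
2. For each label in each heavy cube, repeatedly reweight by the coloring of Lemma 11 until $O(m_Q)$ points remain.
3. Cut the mass of the light cubes into $m$ consecutive pieces, and select one point from each as in Lemma 13.
4. Return the surviving points and their weights.

For restricted queries, the procedure is applied separately to the head and the tail. We use it to prove existence and do not analyze its running time. For the Gaussian kernel, uniform sampling already has the optimal bandwidth-independent size and requires no kernel evaluations.

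## 6 Results

We specialize the theorems to the two standard kernels. Assumption 3 holds, $d$ is fixed, and sizes are capped at $n$. The *setting of [1]* means $R=\log n$, $\alpha=1/\log n$ and $\lambda=1/(Cn)$, with $C$ and $\varepsilon$ fixed and $n$ large.

### 6.1 Laplace Kernel

Here $\theta=d/(d+1)$, and Theorem 14 gives the formula in the abstract. In particular:

| Queries | Bandwidth | Order of the optimal size |
|---|---|---|
| Unrestricted | $\lambda\le\sigma\le1$ | $(\lambda\varepsilon)^{-2d/(d+1)}$ |
| Unrestricted | $\sigma\le(\lambda\varepsilon^2)^{1/d}$ | $(\lambda\varepsilon)^{-2d/(d+1)}+1/(\lambda\varepsilon^2)$ |
| Setting of [1] | $\sigma=1$ | $(\log n)^{4d/(d+1)}$ |
| Setting of [1] | $\sigma\le(\log n)^{-2/d}$ | $(\log n)^{2+2d/(d+1)}$ |

Thus size $O(\log^3n)$ is achievable at unit bandwidth exactly when $d\le3$, and at all bandwidths exactly when $d=1$. In the first row, for small $\varepsilon$, Theorem 17 shows that importance sampling with expected error $\varepsilon$ needs $\Omega(\varepsilon^{-2/(d+1)})$ times as many draws as the optimal size.

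### 6.2 Gaussian Kernel

Theorem 16 gives size $O(1/(\lambda\varepsilon^2))$ at every bandwidth. Corollary 10 shows that this is optimal when $\sigma\le(\lambda\varepsilon^2)^{1/d}$. Both statements also hold for Matérn kernels with $\nu>d/2$. For $\nu<d/2$ and fixed $\varepsilon$, the same two results give optimal size $\Theta(\lambda^{-2d/(d+2\nu)})$.

For restricted queries with $R\ge1$, apply Theorem 16 with $\alpha/R^2$ in place of $\lambda$. The error is at most $\varepsilon(L(f)+\alpha)\le2\varepsilon L(f)$. This gives the upper bound $O(R^2/(\alpha\varepsilon^2))$, which is $O(\log^3n)$ in the setting of [1].

## 7 Conclusion

In fixed dimension, the smoothness of the kernel decides how far SVM data can be compressed. At $\lambda=n^{-1/2}$, fixed accuracy and the worst bandwidth, the optimal sizes are $\Theta(\sqrt n)$ for the Gaussian kernel and $\Theta(n^{d/(d+1)})$ for the Laplace kernel. We have not determined the joint dependence on $\lambda$ and $\varepsilon$ for $1/2<\nu\le d/2$, or the Gaussian optimum for large bandwidths or restricted queries. The dependence of the constants on $d$ and a fast implementation of Algorithm 1 also remain open.
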